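# Size versus accuracy in linear and semi-definite relaxations of quadratic programming with bound constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

One semi-definite constraint of order $n$, together with $n$ linear inequalities, bounds the maximum of every quadratic form over the $n$-dimensional box with constant relative accuracy. We ask what other relaxations can achieve, allowing arbitrary additional variables but requiring the constraints to be independent of the objective. For $4n^3\le N\le 2^n$, the best relative accuracy attainable with $N$ linear inequalities is $\Theta(\sqrt{\log N/n})$, and the same holds for second-order cone programs of size $N$. Any constant accuracy therefore needs size $2^{\Omega(n)}$ in these models. With $4n^3\le N\le n^{O(1)}$ semi-definite blocks of order $k\le n$, the best accuracy is $\sqrt{k/n}$ up to a factor $O(\sqrt{\log n})$. Finally, no semi-definite relaxation of order $2^{o(n)}$ improves the ratio $2/\pi$ for convex objectives by a constant. No complexity assumption is used.

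**Key words.** Quadratic programming, relative accuracy, extended formulation, semi-definite relaxation

## 1 Introduction

We study the problem

$$\text{(QP)}\qquad \begin{array}{rll}\bar q(Q):=&\text{Maximize}& x^TQx\\ &\text{Subject to}& -e\le x\le e,\end{array}$$

in which $Q$ belongs to the space $\mathcal S^n$ of real symmetric matrices of order $n$ and $e=(1,\dots,1)^T$. Write $\underline q(Q)$ for the minimum over the same box. A *relaxation* is a set $K\subset\mathcal S^n$, chosen before $Q$ is known, that contains $xx^T$ for every feasible $x$. It yields the upper bound

$$\bar s_K(Q):=\sup\{\langle Q,X\rangle : X\in K\}.$$

The *relative accuracy* of $K$ is the largest $\rho\in[0,1]$ such that

$$\bar q(Q)-\underline q(Q)\ \ge\ \rho\,\big(\bar s_K(Q)-\underline q(Q)\big)\qquad\text{for all }Q\in\mathcal S^n. \tag{1}$$

It is zero if $K$ is unbounded. For a convex objective, $Q\succeq0$, inequality (1) reads $\bar q\ge\rho\,\bar s_K$.

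Building on Goemans and Williamson [11] and Nesterov [19], Ye [25] analyzed the relaxation $\{X\succeq0:\ x_{ii}\le1\}$. His Theorem 2 gives it accuracy at least $2-\pi/2>3/7$, and ratio $2/\pi$ on convex objectives. Two questions follow. Is the large semi-definite constraint necessary for a guarantee independent of $n$? Would a larger semi-definite program improve the constant?

For the McCormick linear relaxation, Boland et al. [3] showed that the worst gap has order $\sqrt n$. For arbitrary linear programs, Braun et al. [4] proved lower bounds on the ratio $\bar s_K/\bar q$. Their objectives have a minimum far below zero, so those bounds do not make $\rho$ small. Chan et al. [7] and Kothari, Meka and Raghavendra [16] compared linear programs with the Sherali–Adams hierarchy. It follows from [16] that accuracy $1/2+\epsilon$ needs $2^{n^{\delta(\epsilon)}}$ inequalities, the small exponent coming in part from a polynomial increase in the number of variables. Closest to our first result are the bounds of Fawzi [10] and of Song and Parrilo [22]. By [22], approximating the semi-definite cone within a factor $\alpha$ in mean width needs

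$$\exp\Omega\big(\min\{(n/\alpha^2)^{1/3},\ (n/(k\alpha^2))^{1/2}\}\big)$$

blocks of order $k$.

As for the second question, $2/\pi$ is sharp for the standard relaxation (see [1]), and Briët, Regev and Saket [6] proved that improving it is NP-hard. Unconditional bounds for general semi-definite relaxations began with Lee, Raghavendra and Steurer [18]. Exponential bounds for constraint satisfaction problems were obtained very recently by Kothari and Lin [15] and in [9]. Bounds that hold for all small semi-definite programs cannot answer the first question, since one such program already has accuracy $3/7$.

Let $\rho(n,k,N)$ be the supremum of the accuracies of relaxations described by $N$ matrix inequalities of order $k$, with any number of additional variables and linear equations. We prove that, for $k\le n$ and $N\ge4n^3$,

$$c\,\min\Big\{1,\sqrt{\frac{k+\log N}{n}}\Big\}\ \le\ \rho(n,k,N)\ \le\ C\sqrt{\frac{k\log N}{n}}. \tag{2}$$

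Here and below, $c$ and $C$ denote positive absolute constants. For linear programs ($k=1$) and second-order cone programs ($k=2$), this determines the accuracy up to a constant factor at every size from $4n^3$ to $2^n$. When both $k$ and $\log N$ grow, the two sides of (2) differ, and we do not close that gap. We also prove that, for all $n$, $k$ and $N$,

$$\rho(n,k,N)\ \le\ \frac2\pi+C\Big(\frac{\log(2kN)}{n}\Big)^{1/43}. \tag{3}$$

Both upper bounds are witnessed by convex objectives. They do not cover constraints generated from $Q$, such as optimality conditions or adaptive branching.

The upper bound in (2) uses the arcsine formula behind the rounding in [25]. We apply it to a random matrix that is far from semi-definite, although almost all of its small principal submatrices are semi-definite. We then show that a small relaxation cannot detect the difference.

## 2 Linear and Positive Semi-Definite Relaxations

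A *$(k,N)$-relaxation* is a relaxation of the form

$$K=\{X\in\mathcal S^n:\ \exists\,y\ \text{ with }\ L_0(X,y)=0,\ \ L_j(X,y)\succeq0,\ j=1,\dots,N\}, \tag{4}$$

where all the maps are affine and $L_1,\dots,L_N$ take values in $\mathcal S^k$. Blocks of smaller order can be padded with zeros. A second-order cone of dimension $l$ can be written with fewer than $l$ cones of dimension three [2]. Hence second-order cone programs of total cone dimension $N$ are $(2,N)$-relaxations.

We write $[n]=\{1,\dots,n\}$ and $z^S=\prod_{i\in S}z_i$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. We also use

$$\|Q\|_{\infty\to1}=\max\{x^TQy:\ \|x\|_\infty\le1,\ \|y\|_\infty\le1\}.$$

Expectations over finite sets are uniform unless stated otherwise.

The lower bound in (2) comes from splitting the columns into groups.

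**Proposition 1** *Let $1\le r\le n$. There are a $(1,2n^22^r)$-relaxation and an $(r+1,n^2)$-relaxation, each of accuracy at least $\frac15\sqrt{r/n}$.*

**Proof.** Partition $[n]$ into $L=\lceil n/r\rceil\le 2n/r$ sets $I_l$ of size at most $r$. Let $X_l$ and $Q_l$ consist of the columns of $X$ and $Q$ indexed by $I_l$.

In the linear relaxation we require, for each $l$,

$$X_l=\sum_{y\in\{\pm1\}^{I_l}}u_yy^T,\qquad -\lambda_ye\le u_y\le\lambda_ye,\qquad \sum_y\lambda_y=1.$$

The matrix $xx^T$ satisfies this: write $x_{I_l}=\sum_y\lambda_yy$ as a convex combination and take $u_y=\lambda_yx$. The constraints imply $\langle Q_l,X_l\rangle\le\|Q_l\|_{\infty\to1}$.

In the semi-definite relaxation we introduce matrices $Y_l$ with unit diagonal and require

$$\begin{pmatrix}1&w^T\\ w&Y_l\end{pmatrix}\succeq0\qquad\text{for every row } w^T \text{ of } X_l.$$

For $X=xx^T$, take $Y_l$ to be $x_{I_l}x_{I_l}^T$ with its diagonal raised to one. In general $Y_l$ is the Gram matrix of unit vectors $v_j$, and the constraints give $x_{ij}=u_i^Tv_j$ for $j\in I_l$, with $\|u_i\|\le1$. Grothendieck's inequality, whose constant is below $2$ (see [1]), gives $\langle Q_l,X_l\rangle\le2\|Q_l\|_{\infty\to1}$.

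Choose sign vectors $y_l$ with $\|Q_ly_l\|_1=\|Q_l\|_{\infty\to1}$, and independent random signs $\epsilon_l$. Khintchine's inequality, applied in each coordinate, gives

$$\|Q\|_{\infty\to1}\ \ge\ \mathrm E\Big\|\sum_l\epsilon_lQ_ly_l\Big\|_1\ \ge\ \frac1{\sqrt{2L}}\sum_l\|Q_l\|_{\infty\to1}.$$

Since $x^TQy$ is the difference of the objective values at $(x+y)/2$ and $(x-y)/2$, we have $\|Q\|_{\infty\to1}\le\bar q-\underline q$. Also $-\underline q\le\bar q-\underline q$. In both relaxations, therefore,

$$\bar s_K-\underline q\le(1+2\sqrt{2L})(\bar q-\underline q)\le5\sqrt{n/r}\,(\bar q-\underline q).\qquad\blacksquare$$

The upper bounds use only the following property of $K$. It is the factorization theorem of Yannakakis [24] and of Gouveia, Parrilo and Thomas [13], with a rescaling in the spirit of [5].

**Lemma 1** *Let $K$ have the form (4), let $\tau>0$, and let $V$ be a nonempty set of sign vectors $x$ with $xx^T\in K$. There are positive semi-definite matrices $B_j(x)$ and $A_j(Q)$ of order $k$, defined for $x\in V$ and for all $Q\succeq0$ with $\bar s_K(Q)\le\tau$, such that*

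$$\tau-x^TQx=\sum_{j=0}^N\langle A_j(Q),B_j(x)\rangle,\qquad \operatorname{tr}A_j(Q)\le\tau,\qquad \operatorname{tr}B_j(x)\le k. \tag{5}$$

**Proof.** For each $x\in V$ fix a feasible pair $(xx^T,y_x)$, and put $B_j(x)=L_j(xx^T,y_x)$ for $j\ge1$. Let $\mathcal A$ be the affine hull of these pairs. On $\mathcal A$, the range of the matrix $L_j$ lies in the range of $\sum_xB_j(x)$. Regard $L_j$ as an operator on the latter space, and discard it if that space is zero.

The barycenter of the pairs is now strictly feasible for the problem of maximizing $\langle Q,X\rangle$ over $\mathcal A$ subject to $L_j\succeq0$. The value of this problem is at most $\tau$. Strong duality gives the identity in (5), with $A_j\succeq0$ and with scalars $A_0\ge0$ and $B_0=1$.

For each $j$, choose a probability measure $\mu$ on $V$ that maximizes $\det \mathrm E_\mu B_j$. Apply a congruence to $B_j$, and the dual congruence to $A_j$, so that $\mathrm E_\mu B_j=I$. The derivative of $\log\det((1-t)I+tB_j(x))$ at $t=0$ is nonpositive, so $\operatorname{tr}B_j(x)\le k$. Moreover $\operatorname{tr}A_j=\mathrm E_\mu\langle A_j,B_j\rangle\le\tau$, because all terms in the identity are nonnegative and $Q\succeq0$. Finally, pad the matrices with zeros. ■

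## 3 Approximation Analysis for Small Blocks

In this section $m=300$ and $h\ge2$. Arrange $mh$ sign variables into $h$ groups, $x=(x_{i,l})$ with $i\in[h]$ and $l\in[m]$. As in Sherstov's pattern matrices [21], a pair $(p,\epsilon)\in[m]^h\times\{\pm1\}^h$ selects one signed variable from each group:

$$\zeta_i=\epsilon_i\,x_{i,p_i},\qquad i\in[h].$$

For $w\in\{0,1,-1\}^h$, let $|w|$ be the size of its support. Let $\mathbf 1_w(z)$ indicate that $z\in\{\pm1\}^h$ agrees with $w$ on that support.

The next lemma is an exact form, for groups of constant size, of the principle that rectangles are nonnegative juntas [12, 16]. It will matter that $\Psi_w(b)$ does not depend on $a$.

**Lemma 2** *To nonnegative functions $a(p,\epsilon)$ and $b(x)$ one can assign entrywise nonnegative vectors $\Phi_w(a)$ and $\Psi_w(b)$, of a common length depending only on $w$, such that for all $z\in\{\pm1\}^h$*

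$$\mathrm E_{p,\epsilon,x}\Big[a(p,\epsilon)\,b(x)\prod_{i=1}^h(1+z_i\zeta_i)\Big]=\sum_w\langle\Phi_w(a),\Psi_w(b)\rangle\,\mathbf 1_w(z), \tag{6}$$

*and*

$$\sum_w\|\Phi_w(a)\|^2\le \mathrm E\,a^2,\qquad \sum_w4^{|w|}\|\Psi_w(b)\|^2\le \mathrm E\,b^2. \tag{7}$$

**Proof.** We first treat a single group. Put

$$\bar a=\mathrm E\,a,\qquad \mu_l=\mathrm E[a\,\epsilon\,\mathbf 1_{p=l}],\qquad \bar b=\mathrm E\,b,\qquad \beta_l=\mathrm E[b\,x_l].$$

If $b=0$, set $\Psi_w(b)=0$. Otherwise we may assume $\bar b=1$ and extend $\Psi_w$ by homogeneity. The left side of (6) is then $\bar a+z\sum_l\mu_l\beta_l$, and we have $\sum_l|\mu_l|\le\bar a$ and $|\beta_l|\le1$.

Let $\omega_1,\dots,\omega_m$ be independent, each equal to $2$ with probability $1/5$ and to $-1/2$ otherwise. They have mean zero and variance one. The random variables

$$\Phi_0=\bar a+2\sum_l|\mu_l|\,\omega_l,\qquad \Psi_0=\prod_l\big(1-|\beta_l|\,\omega_l/2\big)$$

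are nonnegative. We regard them as Euclidean vectors by multiplying the value at each outcome by the square root of its probability. Then

$$\langle\Phi_0,\Psi_0\rangle=\bar a-\sum_l|\mu_l||\beta_l|,\qquad \|\Phi_0\|^2=\bar a^2+4\|\mu\|^2,\qquad \|\Psi_0\|^2\le \exp(\|\beta\|^2/4).$$

For $z=\pm1$, define, using entrywise positive and negative parts,

$$\Phi_z=12\,(\mu^+,\mu^-),\qquad \Psi_z=\tfrac16\,\big((z\beta)^+,(z\beta)^-\big).$$

Then $\langle\Phi_z,\Psi_z\rangle=\sum_l(|\mu_l||\beta_l|+z\mu_l\beta_l)$, which proves (6).

The first sum in (7) equals $\bar a^2+292\|\mu\|^2$. The functions $1$ and $\sqrt m\,\epsilon\,\mathbf 1_{p=l}$, $l\in[m]$, are orthonormal. Hence $\mathrm E\,a^2\ge\bar a^2+m\|\mu\|^2$, and the first inequality holds.

With $u=\|\beta\|^2/4$, the second sum in (7) is at most $\exp(u)+u\le\exp(2u)$. Let $\mathrm E_b$ denote expectation under the density $b$. Jensen's inequality gives

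$$\|\beta\|^2-\mathrm E_b\ln b=\mathrm E_b\ln\frac{\exp(\beta^Tx)}{b}\le\ln \mathrm E\exp(\beta^Tx)\le\frac{\|\beta\|^2}2.$$

Thus $2u\le \mathrm E_b\ln b\le\ln \mathrm E\,b^2$, and the second inequality holds.

For several groups we use induction. Apply the construction above to the last group, with all other arguments fixed. For each $w_h\in\{0,1,-1\}$, each coordinate of $\Phi_{w_h}$ is a nonnegative function of the remaining $(p_i,\epsilon_i)$. The matching coordinate of $\Psi_{w_h}$ is a nonnegative function of the remaining groups of $x$. Apply the induction hypothesis to each such pair of functions, and concatenate the resulting vectors. The two identities compose to give (6). Averaging the one-group inequalities over the remaining arguments gives (7). ■

Let $G\in\mathcal S^h$ have zero diagonal and independent uniform signs above the diagonal. Its principal submatrices $G_S$ satisfy

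$$\Pr\{\|G_S\|>10\sqrt d\}\le4^{-d}\qquad\text{whenever } |S|\le d,\ d\ge1. \tag{8}$$

Indeed, $\|G_S\|$ is at most twice the maximum of $|u^TG_Su|$ over a $\frac14$-net of the unit sphere with at most $9^d$ points. By Hoeffding's inequality, each of these values exceeds $5\sqrt d$ with probability at most $2\exp(-25d/4)$.

Fix an integer $d\ge1$ and put $t=1/(10\sqrt d)$. Call $S$ *good* for $G$ if $t\|G_S\|\le1$. Subsets of good sets are good, and (8) gives

$$\Pr\{S\text{ is not good}\}\le4^{|S|-d}\qquad\text{for every } S\subset[h]. \tag{9}$$

For good $S$, let $P_S$ be the law of the signs of a centered Gaussian vector with covariance $I+tG_S$. These laws have consistent marginals. Local Gaussian rounding of this kind was used by Charikar, Makarychev and Makarychev [8].

Define a linear functional $\tilde{\mathrm E}_G$ on functions of $z\in\{\pm1\}^h$ by setting $\tilde{\mathrm E}_Gz^S=\mathrm E_{P_S}z^S$ for good $S$, and $\tilde{\mathrm E}_Gz^S=0$ otherwise. Every pair is good, so the arcsine formula [11] gives

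$$\tilde{\mathrm E}_G1=1,\qquad \tilde{\mathrm E}_G\,z^TGz=\frac2\pi h(h-1)\arcsin t\ \ge\ \frac{h(h-1)}{5\pi\sqrt d}. \tag{10}$$

For a function $F(G,p,\epsilon,x)$, put

$$\Lambda(F)=\mathrm E_G\,\tilde{\mathrm E}_G\Big[z\mapsto \mathrm E_{p,\epsilon,x}\Big(F\prod_i(1+z_i\zeta_i)\Big)\Big].$$

Given $(p,\epsilon)$, the vector $\zeta$ is uniform, and the product equals $2^h\mathbf 1_{\zeta=z}$. Hence, for any functions $a$ and $f_G$,

$$\Lambda\big(a(G,p,\epsilon)\,f_G(\zeta)\big)=\mathrm E_{G,p,\epsilon}\big[a\cdot\tilde{\mathrm E}_Gf_G\big]. \tag{11}$$

**Lemma 3** *For all nonnegative functions $a(G,p,\epsilon)$ and $b(x)$,*

$$\Lambda(ab)\ \ge\ -2^{-d}\,(\mathrm E\,a^2)^{1/2}(\mathrm E\,b^2)^{1/2}.$$

**Proof.** The function $\mathbf 1_w$ is an average of signed monomials, so $|\tilde{\mathrm E}_G\mathbf 1_w|\le1$. If the support of $w$ is good, then $\tilde{\mathrm E}_G\mathbf 1_w$ is a probability, and so is nonnegative. Write $a_G=a(G,\cdot,\cdot)$. By (6) and the Cauchy–Schwarz inequality,

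$$\begin{aligned}-\Lambda(ab)&\le \mathrm E_G\sum_w\|\Phi_w(a_G)\|\,\|\Psi_w(b)\|\,\mathbf 1\{\operatorname{supp}w\text{ is not good}\}\\ &\le\Big(\mathrm E_G\sum_w\|\Phi_w(a_G)\|^2\Big)^{1/2}\Big(\sum_w\|\Psi_w(b)\|^2\Pr\{\operatorname{supp}w\text{ is not good}\}\Big)^{1/2}.\end{aligned}$$

Now apply (9) and (7). ■

Requiring all small sets to be good at the same time would cost a factor $\sqrt{\log(h/d)}$ in $t$. Lemma 3 needs no such union bound, and this makes the next theorem sharp for fixed $k$.

**Theorem 1** *For every $(k,N)$-relaxation $K$ there is a matrix $0\preceq Q\preceq I$, which in particular has $\bar q(Q)\le n$, such that*

$$\bar s_K(Q)\ \ge\ c\,n\sqrt{\frac{n}{k\log(2kN)}}.$$

**Proof.** If $n<600$, take $Q=I$. Otherwise let $h=\lfloor n/300\rfloor$. Let $V$ consist of the sign vectors whose last $n-mh$ coordinates equal one, and identify $V$ with the domain of $x$ above.

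Let $\mathcal G$ be the event $\|G\|\le10\sqrt h$. By (8), $\Pr(\mathcal G)\ge1/2$. For $G\in\mathcal G$ and any $(p,\epsilon)$, define $Q=Q(G,p,\epsilon)$ by the identity of quadratic forms

$$x^TQx=\frac12\|\zeta\|^2+\frac{\zeta^TG\zeta}{20\sqrt h}.$$

Then $0\preceq Q\preceq I$. Let $\tau>0$ be the largest value of $\bar s_K$ on these matrices. We may assume that it is finite.

Take the factorization (5), and set $A_j=0$ for $G\notin\mathcal G$. With $\eta=1/(N+1)$,

$$\mathbf 1_{\mathcal G}\Big(\tau-\frac h2-\frac{\zeta^TG\zeta}{20\sqrt h}\Big)+\eta\sum_{j=0}^N\operatorname{tr}A_j=\sum_{j=0}^N\langle A_j,B_j(x)+\eta I\rangle. \tag{12}$$

By (10) and (11), the value of $\Lambda$ on the left side is at most

$$\Pr(\mathcal G)\Big(2\tau-\frac{(h-1)\sqrt h}{100\pi\sqrt d}\Big). \tag{13}$$

For the right side, let $\gamma_{j,x}$ be the centered Gaussian density on $\mathbb R^k$ with covariance $B_j(x)+\eta I$. This covariance lies between $\eta I$ and $2kI$. Therefore

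$$\langle A_j,B_j(x)+\eta I\rangle=\int (v^TA_jv)\,\gamma_{j,x}(v)\,dv,$$

where

$$0\le v^TA_jv\le\tau\|v\|^2,\qquad 0\le\gamma_{j,x}(v)\le(2\pi\eta)^{-k/2}\exp\big(-\|v\|^2/(4k)\big).$$

For each $v$, the integrand is a product of the kind treated in Lemma 3. Integrating the resulting bound shows that $\Lambda$ of the right side of (12) is at least $-2^{-d}\tau R$, where

$$R=2k^2(N+1)\big(2k(N+1)\big)^{k/2}.$$

Choose $d=\lceil\log_2(2R)\rceil=O(k\log(2kN))$. Then (13) is at least $-\tau/2\ge-\Pr(\mathcal G)\,\tau$. It follows that

$$3\tau\ge\frac{(h-1)\sqrt h}{100\pi\sqrt d}.\qquad\blacksquare$$

Together with Proposition 1, this gives the trade-off.

**Theorem 2** *Let $1\le k\le n$ and $N\ge4n^3$. Then (2) holds. In particular:*

1. *If $k\le2$ and $N\le2^n$, then $\rho(n,k,N)=\Theta(\sqrt{\log N/n})$.*
2. *If $N=n^{O(1)}$, then $\rho(n,k,N)$ lies between $\Omega(\sqrt{k/n})$ and $O(\sqrt{k\log n/n})$.*

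**Proof.** For the upper bound, insert the matrix of Theorem 1 in (1) and use $k\le N$. For the lower bound, use the linear relaxation of Proposition 1 with

$$r=\min\{n,\lfloor\log_2(N/(2n^2))\rfloor\}\ \ge\ \min\{n,\tfrac16\log_2N\}.$$

If $k\ge2$, also use the semi-definite relaxation with $r=k-1$, and take the better of the two. ■

The same bound applies to matrix norms.

**Corollary 1** *Let $\|\cdot\|_*$ be either $\|\cdot\|_{\infty\to1}$ or the spectral norm. Let $Z\subset\mathbb R^{n\times n}$ be a linear image of a polyhedron with $N$ inequalities, and suppose that*

$$\|Q\|_*\le\max_{X\in Z}\langle Q,X\rangle\le\alpha\|Q\|_*\qquad\text{for all } Q\in\mathbb R^{n\times n}.$$

*Then $\log(2N)\ge cn/\alpha^2$.*

**Proof.** The set $Z$ contains the unit ball of the dual norm. Take $K=Z\cap\mathcal S^n$ for the first norm and $K=nZ\cap\mathcal S^n$ for the second. This is a $(1,N)$-relaxation, and $\bar s_K(Q)\le\alpha n$ whenever $0\preceq Q\preceq I$. Apply Theorem 1. ■

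## 4 Approximation Analysis for Arbitrary Blocks

A *$d$-pseudo-expectation* on $\{\pm1\}^h$ is a linear functional $\tilde{\mathrm E}$ on all real functions on this cube with three properties: $\tilde{\mathrm E}1=1$; $|\tilde{\mathrm E}z^S|\le1$ for all $S$; and $\tilde{\mathrm E}g^2\ge0$ whenever $\deg g\le d$.

We first construct a convex objective whose $2/\pi$ gap persists up to degree proportional to the dimension. The pseudo-expectation comes from the method of Grigoriev [14] and Schoenebeck [20], in the form for linear codes used by Tulsiani [23]. We choose the code so that a Hadamard transform sends its words to sign vectors, while it sends every actual assignment to a vector whose mean absolute entry is at most about that of a Gaussian. The contrast between signs and Gaussians also underlies [6].

**Lemma 4** *Let $r\ge4$ be a power of $4$, let $d\ge1$ be an integer, and put $h=2^{13}r^{14}d$. There are a convex quadratic form $f$ on $\mathbb R^h$ and a $d$-pseudo-expectation on $\{\pm1\}^h$ such that*

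$$\max_{-e\le z\le e}f(z)\le\frac2\pi+\frac{15}r,\qquad \tilde{\mathrm E}f\ge1.$$

**Proof.** Put $D=8rd$, $\nu=2^{10}r^{10}D$ and $M=r^2\nu$, so that $h=rM$. Let $U$ be the binary vector space with $r$ elements. For $a\in[M]$ and $u\in U$, choose an index $i(a,u)\in[\nu]$ and a sign $\epsilon(a,u)$, all independently and uniformly. For $\xi\in\mathbb R^\nu$ and $v\in U$, define

$$\theta_a(u)=\epsilon(a,u)\,\xi_{i(a,u)},\qquad (W\xi)_{a,v}=\frac1{\sqrt r}\sum_{u\in U}(-1)^{u\cdot v}\theta_a(u).$$

Thus $W$ is an $h\times\nu$ matrix. We take $f(z)=\nu\|W^Tz\|^2/h^2$. Its maximum over the box is the square of $\max\{\|W\xi\|_1/h:\ \|\xi\|^2\le\nu\}$.

*The maximum.* Fix $\xi$ with $\|\xi\|^2\le\nu$. Each coordinate $Z$ of $W\xi$ is $r^{-1/2}$ times a sum of $r$ independent, identically distributed, symmetric variables of variance at most one. Since $r$ is even,

$$\mathrm E\cos(tZ)\ \ge\ \Big(1-\frac{t^2}{2r}\Big)_+^{\,r}\ \ge\ \Big(1-\frac{t^4}{4r}\Big)\exp(-t^2/2).$$

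Consequently

$$\mathrm E|Z|=\frac2\pi\int_0^\infty\frac{1-\mathrm E\cos(tZ)}{t^2}\,dt\ \le\ \sqrt{\frac2\pi}\Big(1+\frac1{4r}\Big).$$

For fixed $v$, the rows $W_{a,v}$, $a\in[M]$, are independent and satisfy $\mathrm E\|W_{a,v}\|^2=1$. Let $\delta_a$ be further independent signs. Symmetrization and the contraction principle [17, Chapters 4 and 6] give

$$\mathrm E\sup_{\|\xi\|^2\le\nu}\frac1M\sum_a\big(|(W\xi)_{a,v}|-\mathrm E|(W\xi)_{a,v}|\big)\le\frac{2\sqrt\nu}M\,\mathrm E\Big\|\sum_a\delta_aW_{a,v}\Big\|\le\frac2r.$$

These suprema are nonnegative. Average them over $v$ and apply Markov's inequality. With probability at least $1/2$,

$$\max f\le\big(\sqrt{2/\pi}+5/r\big)^2\le2/\pi+15/r.$$

*Expansion.* Take $l\le D$ values of $a$ and list their $rl$ indices $i(a,u)$. Call an entry a repetition if it equals an earlier entry. Put $j=\lceil3l/2\rceil$. The probability that some choice of $l$ values has at least $j$ repetitions is at most

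$$\binom Ml\binom{rl}{j}\Big(\frac{rl}\nu\Big)^{j}\le\Big(\frac{2.72\,r^2\nu}l\Big)^l\Big(\frac{2r^2l}\nu\Big)^{3l/2}\le\big(8r^5\sqrt{D/\nu}\big)^l=4^{-l}.$$

These probabilities sum to at most $1/3$. Fix an outcome in which none of these events occurs and the bound on $\max f$ holds.

*The pseudo-expectation.* Split $u\in U$ into two halves $(u',u'')$ and put $\chi(u)=(-1)^{u'\cdot u''}$. Summing first over $u'$ shows that

$$\Big|\sum_u(-1)^{u\cdot v}\chi(u)\Big|=\sqrt r\qquad\text{for every }v\in U. \tag{14}$$

Let $\mathcal D$ be the family of subsets of $U$ with even size and zero sum. It is the binary code dual to the affine functions on $U$, and its nonempty members have at least four elements.

For $T=(T_a)\in\mathcal D^M$, let $\operatorname{wt}(T)$ count the nonempty $T_a$. Define a sign $\sigma(T)$ and a set $\partial T\subset[\nu]$ by the identity

$$\prod_a\prod_{u\in T_a}\chi(u)\theta_a(u)=\sigma(T)\,\xi^{\partial T},\qquad \xi\in\{\pm1\}^\nu.$$

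Both $\sigma$ and $\partial$ are homomorphisms with respect to symmetric difference. If $\operatorname{wt}(T)=l\le D$, the product has at least $4l$ factors and at most $3l/2$ repetitions. So at least $l$ variables occur exactly once, and

$$|\partial T|\ge\operatorname{wt}(T)\qquad\text{whenever }\operatorname{wt}(T)\le D. \tag{15}$$

Define a linear functional by $\mathrm E'\xi^S=\sigma(T)$ if $S=\partial T$ for some $T$ of weight at most $D/2$, and $\mathrm E'\xi^S=0$ otherwise. By (15), such a $T$ is unique.

On sets of size at most $D/8$, write $S\sim S'$ if $\mathrm E'\xi^S\xi^{S'}\ne0$. By (15), the corresponding $T$ has weight at most $D/4$. The sum of two such $T$ has weight at most $D/2$. Hence $\sim$ is an equivalence relation, and on the class of $S_0$ we have

$$\mathrm E'\xi^S\xi^{S'}=(\mathrm E'\xi^S\xi^{S_0})(\mathrm E'\xi^{S'}\xi^{S_0}).$$

The moment matrix is thus block diagonal, with positive semi-definite blocks of rank one. So $\mathrm E'g^2\ge0$ whenever $\deg g\le D/8=rd$.

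In particular, $\mathrm E'$ restricts to a probability distribution on the at most $r$ variables occurring in $\theta_a$. Under this distribution, $\chi\theta_a$ has product one over every member of $\mathcal D$, almost surely. It is therefore a character of $U$ up to sign, and (14) gives $\mathrm E'|(W\xi)_{a,v}|=1$.

Let $z(\xi)$ be the vector of signs of $W\xi$, with the sign of zero taken to be one. Each coordinate of $z(\xi)$ has degree at most $r$, and $\mathrm E'\,z(\xi)^TW\xi=h$. Hence

$$0\le \mathrm E'\Big\|W^Tz(\xi)-\frac h\nu\,\xi\Big\|^2=\mathrm E'\|W^Tz(\xi)\|^2-\frac{h^2}\nu. \tag{16}$$

Set $\tilde{\mathrm E}z^S=\mathrm E'z(\xi)^S$ for $|S|\le2d$, and $\tilde{\mathrm E}z^S=0$ otherwise. This functional is nonnegative on squares of polynomials of degree at most $d$. Its moments are bounded by one in absolute value, by the Cauchy–Schwarz inequality. Finally, (16) says that $\tilde{\mathrm E}f\ge1$. ■

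To pass to arbitrary semi-definite programs we need a lifting step. The strategy is due to [18], and an exponential lifting theorem is proved in [15]. The following form has a short direct proof.

**Lemma 5** *Let $m\ge1$, and let $B(x)\succeq0$ be a matrix function of the signs $x=(x_{i,l})$, $i\in[h]$, $l\in[m]$. For each $p\in[m]^h$ there is a positive semi-definite block matrix $\Gamma^p=(\Gamma^p_{S,T})_{S,T\subset[h]}$ such that, for all $z\in\{\pm1\}^h$,*

$$\mathrm E\big[B(x)\mid x_{i,p_i}=z_i,\ i\in[h]\big]=\sum_{S,T}m^{-(|S|+|T|)/4}\,\Gamma^p_{S,T}\,z^Sz^T.$$

*Moreover, $\mathrm E_p\|\Gamma^p\|_F^2\le \mathrm E_x\|B(x)\|_F^2$.*

**Proof.** First let $h=1$. Put $\bar B=\mathrm E\,B$ and $\beta_p=\mathrm E[Bx_p]$, so that the conditional expectation is $\bar B+z\beta_p\succeq0$. Define symmetric matrices $P$ and $H$ by $P\pm H=(\bar B\pm\beta_p)^{1/2}$. Then

$$P^2+H^2=\bar B,\qquad PH+HP=\beta_p,\qquad -P\preceq H\preceq P.$$

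Let $\Gamma^p=Y^TY$, where $Y=(P\ \ \ m^{1/4}H)$. The required identity is then $\bar B+z\beta_p=(P+zH)^2$.

Since $P\succeq0$, we have $\operatorname{tr}(PHPH)\ge0$, and so $2\operatorname{tr}(P^2H^2)\le\|\beta_p\|_F^2$. In an eigenbasis of $H$ we have $(P^2)_{ii}\ge P_{ii}^2\ge H_{ii}^2$, and so $\operatorname{tr}H^4\le\operatorname{tr}(P^2H^2)$. Therefore

$$\begin{aligned}\|\Gamma^p\|_F^2&=\|P^2+\sqrt m\,H^2\|_F^2\\ &=\|\bar B\|_F^2+2(\sqrt m-1)\operatorname{tr}(P^2H^2)+(m-1)\operatorname{tr}H^4\\ &\le\|\bar B\|_F^2+m\|\beta_p\|_F^2.\end{aligned}$$

The average over $p$ is at most $\|\bar B\|_F^2+\sum_p\|\beta_p\|_F^2$. By Bessel's inequality this is at most $\mathrm E\|B\|_F^2$.

For general $h$, apply this construction to the last group with the others fixed. For each $p_h$ it yields a positive semi-definite matrix function of the other groups, of twice the original order. Apply the induction hypothesis to that function. ■

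We can now prove (3).

**Theorem 3** *For every $(k,N)$-relaxation $K$ there is a nonzero $Q\succeq0$ such that*

$$\bar q(Q)\le\Big(\frac2\pi+C\Big(\frac{\log(2kN)}n\Big)^{1/43}\Big)\,\bar s_K(Q).$$

**Proof.** Put $\ell=\log_2(2k(N+1)^2)$. Let $r\ge4$ be the largest power of $4$ with $2^{48}r^{43}\ell\le n$. If there is none, the factor in the statement exceeds one for a suitable $C$, and there is nothing to prove. Otherwise $1/r=O((\ell/n)^{1/43})$.

Let $d=\lceil\log_2(rk(N+1)^2)\rceil$, so that $d\le r\ell$. Take $h$, $f$ and $\tilde{\mathrm E}$ from Lemma 4, and put $m=(22h/d)^2$. Then $mh\le2^{48}r^{42}d\le n$. For $p\in[m]^h$, define $Q_p\succeq0$ by

$$x^TQ_px=f(x_{1,p_1},\dots,x_{h,p_h}).$$

Each $Q_p$ is nonzero and has $\bar q(Q_p)\le2/\pi+15/r$. Let $\tau=\max_p\bar s_K(Q_p)$, which we may assume finite.

Apply Lemma 1 to the sign vectors whose last $n-mh$ coordinates equal one, and collect the factors into block diagonal matrices. This gives

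$$\tau-x^TQ_px=\langle A(p),B(x)\rangle,\qquad \|A(p)\|_F\le(N+1)\tau,\qquad \|B(x)\|_F\le(N+1)k.$$

By Lemma 5, some $p$ has $\|\Gamma^p\|_F\le(N+1)k$. Fix this $p$ and condition on $x_{i,p_i}=z_i$ for all $i$. We obtain

$$\tau-f(z)=\sum_{S,T}m^{-(|S|+|T|)/4}\,\operatorname{tr}\big(A(p)\Gamma^p_{S,T}\big)\,z^Sz^T.$$

The matrix of coefficients is positive semi-definite. Hence $\tilde{\mathrm E}$ is nonnegative on the sum of the terms with $|S|,|T|\le d$.

The remaining terms have $|S|+|T|>d$. By the Cauchy–Schwarz inequality, their total contribution has absolute value at most

$$\|A(p)\|_F\,\|\Gamma^p\|_F\Big(\sum_{j>d}\binom{2h}{j}m^{-j/2}\Big)^{1/2}\le k(N+1)^2\,\tau\,2^{-d}\le\frac\tau r.$$

Here we used $\binom{2h}j m^{-j/2}\le\big(5.5\,h/(j\sqrt m)\big)^j\le4^{-j}$ for $j>d$.

It follows that $\tau-1\ge\tilde{\mathrm E}(\tau-f)\ge-\tau/r$. For a matrix $Q$ in our family with $\bar s_K(Q)=\tau$, we conclude that

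$$\frac{\bar q(Q)}{\bar s_K(Q)}\le\Big(\frac2\pi+\frac{15}r\Big)\Big(1+\frac1r\Big)\le\frac2\pi+\frac{20}r.\qquad\blacksquare$$

On convex objectives, the relaxation of [19, 25] is therefore asymptotically optimal among all relaxations (4) of total order $kN=2^{o(n)}$. We have not tried to optimize the exponent $1/43$.

Both obstructions survive a subexponential amount of branching, provided it is fixed in advance.

**Corollary 2** *Let a relaxation be the union of $2^\beta$ sets of the form (4), as happens when $\beta$ of the additional variables are required to be binary. Then Theorems 1 and 3 hold with $\beta+\log(2kN)$ in place of $\log(2kN)$.*

**Proof.** Assign each sign vector $x$ to one set of the union that contains $xx^T$. Apply Lemma 1 to each set and the vectors assigned to it, and extend its matrices $B_j(x)$ by zero to the other vectors. Adding the results gives (5) with at most $2^\beta(N+1)$ terms. The proofs of Theorems 1 and 3 use the description of $K$ only through (5). ■
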